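# Which Tail Exponents Can a Bi-Lipschitz Flow Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz flow cannot make the tails of its base distribution heavier. We determine how much lighter a bi-Lipschitz flow can make them. For a product base with power-law exponents $\alpha_1\le\dots\le\alpha_d$, the exponents that occur in projections of the output form exactly the interval from $\alpha_1$ to $\min_S\max\{\sum_{i\in S}\alpha_i,\sum_{i\notin S}\alpha_i\}$. We then study all directions at once through the tail spectrum $\beta_1\le\dots\le\beta_d$ of the output. From independent $\mathrm{StudentT}(\nu)$ coordinates, a spectrum is attainable if and only if $\nu\le\beta_j\le\lceil j/2\rceil\nu$ for every $j$. We also classify the attainable spectra for unequal exponents when $d\le5$ or the flow is odd, and for exponential-type bases. These results sharpen the closure theorem of Liang, Hodgkinson and Mahoney, and disprove their claim that bi-Lipschitz flows preserve tail-isotropy.

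## 1 Introduction

A normalizing flow models a target as the law of $f(X)$, where $X$ is a simple base vector and $f$ is an invertible map. Many architectures make $f$ and $f^{-1}$ Lipschitz, which restricts the tails of the model. The main theorem of Liang et al. (2022, Theorem 3.2) states that upper tail bounds of exponential type keep their class index under such maps, and those of logarithmic type also keep their tail parameter. This motivates the base $\prod_i\mathrm{StudentT}(\nu_i)$ of their anisotropic tail-adaptive flows (ATAF). The case of equal $\nu_i$ is the tail-adaptive flow (TAF) of Jaini et al. (2020).

The closure theorem bounds the tail of a projection $\langle v,f(X)\rangle$ from one side only. For the other side, Liang et al. (2022, Proposition 3.6) assert that if the base has the same non-integer tail parameter in every direction, then so does the output. This fails for the TAF base. Let $X_1,X_2,X_3$ be independent $\mathrm{StudentT}(\nu)$ variables and put
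$$f(x)=\big(x_1-x_3,\;x_2-x_3,\;\operatorname{median}(x_1,x_2,x_3)\big).\tag{1}$$
This bijection is bi-Lipschitz, because $y=f(x)$ gives $x_3=y_3-\operatorname{median}(y_1,y_2,0)$. Its first coordinate has tail parameter $\nu$. Its third has tail parameter $2\nu$, since the median is large only when two inputs are.

We therefore ask which directional tails a flow can produce. We find the exact range of the tail exponent of a projection, in every dimension and for all base exponents (Theorem 3.1). We then give necessary conditions (Theorem 3.2) and sufficient conditions (Theorem 3.3) for the exponents in all directions jointly. The conditions coincide for TAF and in several other cases (Corollary 3.4). Proposition 4.1 shows that the answer can take a different form outside those cases.

### Related Work

**Tails of flows.** Jaini et al. (2020) showed that Lipschitz flows preserve light tails. Laszkiewicz et al. (2022) give conditions under which affine triangular flows preserve which marginals are heavy-tailed. The algebra of Liang et al. (2023) bounds a Lipschitz function by its heaviest input. Drissi (2026) proves that asymptotically linear scalar flows preserve the tail index. Closest to our question, Han et al. (2025, Theorem 2.2) treat Lipschitz functions of independent power-law inputs that grow linearly along a coordinate axis. Hickling and Prangle (2024) avoid these restrictions by using a non-Lipschitz last layer. To our knowledge, none of this work determines how light a projection can be, or which directional exponents can occur together.

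**Medians and sparse recovery.** The light tails of the median, and their link with breakdown points, are classical (Jurečková, 1981; He et al., 1990). Counting the large coordinates that an event requires is the principle behind hidden regular variation (Lindskog et al., 2014). Our construction uses Vandermonde measurements of sparse vectors (Foucart and Rauhut, 2013, Chapter 2) and decoding by Lipschitz extension (Wu and Verdú, 2012; Cohen et al., 2022).

**Topological methods.** Our necessary conditions follow the van Kampen–Flores method of deducing non-embeddability from the Borsuk–Ulam theorem (Matoušek, 2003, Chapter 5). For equal exponents, the non-embeddability that we need is classical. Avramidi et al. (2016) study related obstructions for the complexes cut out by coordinate subspaces. The weighted obstruction in Lemma A.5, built from the differencing method of Karmarkar and Karp (1982), appears to be new. The use of a spare coordinate in Proposition 4.1 goes back to Klee (1955).

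## 2 Flows and directional tail exponents

### 2.1 Tail exponents

A *flow* is a bijection $f:\mathbb R^d\to\mathbb R^d$ such that $f$ and $f^{-1}$ are $L$-Lipschitz for some $L$. Following Liang et al. (2022), $\mathcal L^p_\alpha$ and $\mathcal E^p_\alpha$ consist of the variables $Z$ for which $\mathbb P(|Z|\ge t)$ is $\Theta(e^{-\alpha(\log t)^p})$ and $\Theta(e^{-\alpha t^p})$, respectively. To treat both types together, fix one of the two scales below. The last two columns are used from Section 2.2 on.

| Scale | $\Lambda_t(u)$ | Weight $w(S)$ | $\kappa$ |
|---|---|---|---|
| Logarithmic, of index $p>0$ | $\log(1/u)/(\log t)^p$ | $\sum_{i\in S}\alpha_i$ | $p$ |
| Exponential | $\log(1+\log(1/u))/\log t$ | $\max_{i\in S}\alpha_i$ | $1$ |

**Definition 2.1** (Tail exponent). The *lower rate*, *upper rate* and *rate* of a function $q(t)\in[0,1]$ are the $\liminf$, $\limsup$ and limit of $\Lambda_t(q(t))$ as $t\to\infty$. The *tail exponent* $\tau(Z)\in[0,\infty]$ is the lower rate of $\mathbb P(|Z|\ge t)$.

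On the logarithmic scale, $\tau$ is the tail parameter $\alpha$ of $\mathcal L^p_\alpha$. For $p=1$ it equals $\sup\{s\ge0:\mathbb E|Z|^s<\infty\}$. On the exponential scale, $\tau$ is the class index $p$ of $\mathcal E^p_\alpha$. We work with rates because, for $p>1$, even the map $Z\mapsto2Z$ takes variables out of $\mathcal L^p_\alpha$.

### 2.2 Base distributions and tail spectra

**Assumption 2.2.** The coordinates of $X$ are independent. There are $0<\alpha_1\le\dots\le\alpha_d\le\infty$, with $\alpha_1<\infty$, such that for all $\varepsilon>0$ and both signs, the functions
$$\mathbb P(|X_i|\ge t)\quad\text{and}\quad\mathbb P\big(\pm X_i/t\in[1,1+\varepsilon]\big)$$
have rate $\alpha_i$.

This assumption is in force throughout. The main example is the *Student base* $\prod_i\mathrm{StudentT}(\alpha_i)$, on the logarithmic scale with $p=1$. Gaussian coordinates are allowed on that scale, with $\alpha_i=\infty$.

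Every symmetric member of $\mathcal E^p_\alpha$, or of $\mathcal L^p_\alpha$ with $p>1$, also qualifies on its own scale, since its tail at $(1+\varepsilon)t$ is negligible next to its tail at $t$. Some assumption is needed for lower tail bounds, as a base supported on a hyperplane shows.

Write $[j]=\{1,\dots,j\}$ and $w(\emptyset)=0$. The following rules are immediate, with functions truncated at $1$ where necessary.

- **(R1)** Replacing $q(t)$ by $Cq(ct)$, with $C,c>0$, changes no rate. The lower rate of a finite sum is the least lower rate of its terms.
- **(R2)** If each $q_i$ has rate $\alpha_i$, then $\prod_{i\in S}q_i$ has rate $w(S)$.
- **(R3)** If $s(t)=\Theta(t^{1/\gamma})$ with $\gamma>0$, then replacing $q(t)$ by $q(s(t))$ multiplies all rates by $\gamma^{-\kappa}$.

By (R1), the set $V_b=\{v:\tau(\langle v,Y\rangle)\ge b\}$ is a linear subspace for every random vector $Y$. As with Lyapunov exponents, we can therefore count tail exponents with multiplicity.

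**Definition 2.3** (Tail spectrum). The *tail spectrum* of $Y$ is the sequence $\beta_1\le\dots\le\beta_d$ given by
$$\beta_j=\max\{b\in[0,\infty]:\dim V_b\ge d-j+1\}.$$

The maximum exists because $V_b=\bigcap_{b'<b}V_{b'}$. Thus $\beta_1$ belongs to the heaviest direction and $\beta_d$ to the lightest. The spectrum determines the function $v\mapsto\tau(\langle v,Y\rangle)$ up to an invertible linear map, which can be absorbed into the flow.

## 3 Tail spectra of bi-Lipschitz flows

We state our results here and prove them in Appendix A. They involve the value of the most balanced split of the first $j$ exponents,
$$m_j=\min_{S\subseteq[j]}\max\{w(S),\,w([j]\setminus S)\}.$$

### 3.1 Sharp closure of tail classes

**Theorem 3.1** (Exact range of directional exponents). *For every flow $f$ and every $v\ne0$, the lower and upper rates of $\mathbb P(|\langle v,f(X)\rangle|\ge t)$ lie in $[\alpha_1,m_d]$. Every point of this interval is the rate for some $f$ and $v$.*

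*For a Student base, there are $c,C>0$, depending on $f$ and $v$, such that for all large $t$,*
$$c\,t^{-m_d}\le\mathbb P(|\langle v,f(X)\rangle|\ge t)\le C\,t^{-\alpha_1}.$$

The endpoint $\alpha_1$ is the closure theorem of Liang et al. (2022), expressed in rates. The endpoint $m_d$ and the attainability of the whole interval are new.

### 3.2 Attainable spectra

For a finite nonempty multiset of nonnegative reals, define the *differencing value* $K$ by
$$K(\{h\})=h,\qquad K(\{h,\ell\}\cup H)=\ell+K(\{h-\ell\}\cup H),$$
where $h\ge\ell$ are the two largest entries. This is the weight of the heavier side in the partition found by the Karmarkar–Karp method.

On the logarithmic scale, put $k_j=K(\{\alpha_1,\dots,\alpha_j\})$, with $k_j=\infty$ if $\alpha_j=\infty$. On the exponential scale, put $k_j=\alpha_j$.

**Theorem 3.2** (Necessary conditions). *For every flow $f$, the spectrum of $f(X)$ satisfies $\alpha_1\le\beta_j\le k_j$ for all $j$, and $\beta_d\le m_d$. If $f$ is odd, meaning $f(-x)=-f(x)$, then $\beta_j\le m_j$ for all $j$.*

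**Theorem 3.3** (Sufficient conditions). *Let $b_1\le\dots\le b_d$ satisfy $\alpha_1\le b_j\le m_j$ for all $j$. There is a smooth odd flow $f$ such that $f(X)$ has spectrum $(b_1,\dots,b_d)$. It consists of a linear layer $z=Ax$ followed by one additive autoregressive layer $f_j=z_j+\mu_j(z_1,\dots,z_{j-1})$.*

*More precisely, if $v_j$ is the first nonzero entry of $v$, then $\mathbb P(|\langle v,f(X)\rangle|\ge t)$ has rate $b_j$. For a Student base, $\langle v,f(X)\rangle\in\mathcal L^1_{b_j}$.*

The two sets of conditions interlace, and often agree.

**Corollary 3.4** (Classification). *We have $m_j\le k_j\le m_{j+1}$ for $j<d$. In each of the following cases, the attainable spectra are exactly the nondecreasing sequences with $\alpha_1\le\beta_j\le m_j$ for all $j$.*

1. *The scale is logarithmic and all $\alpha_i$ equal $\alpha$. Here $m_j=\lceil j/2\rceil\alpha$.*
2. *The scale is exponential. Here $m_j=\alpha_j$.*
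3. *The dimension is at most five.*
4. *Only odd flows are allowed.*

In these cases, no bi-Lipschitz architecture attains more spectra than the two layers of Theorem 3.3.

## 4 Examples

### 4.1 Tail-adaptive flows

By Corollary 3.4, a TAF with a bi-Lipschitz transport map can match a target spectrum with $0<\beta_1<\infty$ if and only if
$$\beta_j\le\lceil j/2\rceil\,\beta_1\quad\text{for all }j.$$
Thus every such flow keeps $\tau$ constant across directions if and only if $d\le2$.

The flows of Theorem 3.3 are odd and the base is symmetric. So the exponents they attain are also the one-sided tail parameters of Liang et al. (2022, Definition 3.5). The proof of their Proposition 3.6 takes the spectral measure of the base to give positive mass to the preimage of every cone. For a product base that measure sits on the coordinate axes, and the map (1) sends all three axes into one plane.

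### 4.2 A base with unequal exponents

The dimension bound in Corollary 3.4 is optimal, and $k_j$ can be the true maximum even when it exceeds $m_j$.

**Proposition 4.1.** *Take the Student base with exponents $(2,2,2,3,3,13)$, so that $m_5=6$, $k_5=7$ and $m_6=13$. The largest attainable $\beta_5$ is $7$, and the largest attainable $\beta_6$ is $13$. No flow attains both.*

## 5 Conclusion

We have found the exact range of directional tail exponents of a bi-Lipschitz flow with a product base, and classified its tail spectra for TAF and in three further settings. One case is not fully resolved. For unequal logarithmic exponents, general flows and $5\le j<d$, we locate the largest $\beta_j$ only between $m_j$ and $k_j$. By Proposition 4.1, a classification there must also account for trade-offs between different $j$.

## References

- Avramidi, G., Davis, M. W., Okun, B. and Schreve, K. (2016). The action dimension of right-angled Artin groups. *Bull. London Math. Soc.* 48.
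- Cohen, A., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.* 22.
- Drissi, R. (2026). Lévy-flow models: heavy-tail-aware normalizing flows for financial risk management. arXiv:2604.00195.
- Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.
- Han, S., Hwang, J. and Chang, W. (2025). Stick-breaking mixture normalizing flows with component-wise tail adaptation for variational inference. arXiv:2510.07965.
- Hatcher, A. (2002). *Algebraic Topology.* Cambridge University Press.
- He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* 58.
- Hickling, T. and Prangle, D. (2024). Flexible tails for normalizing flows. arXiv:2406.16971.
- Jaini, P., Kobyzev, I., Yu, Y. and Brubaker, M. (2020). Tails of Lipschitz triangular flows. *ICML.*
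- Jurečková, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* 9.
- Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, UC Berkeley.
- Klee, V. (1955). Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78.
- Laszkiewicz, M., Lederer, J. and Fischer, A. (2022). Marginal tail-adaptive normalizing flows. *ICML.*
- Liang, F., Hodgkinson, L. and Mahoney, M. W. (2022). Fat-tailed variational inference with anisotropic tail adaptive flows. *ICML.* arXiv:2205.07918.
- Liang, F., Hodgkinson, L. and Mahoney, M. W. (2023). A heavy-tailed algebra for probabilistic programming. arXiv:2306.09262.
- Lindskog, F., Resnick, S. I. and Roy, J. (2014). Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. *Probab. Surveys* 11.
- Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem.* Springer.
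- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Wu, Y. and Verdú, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* 58.

## A Proofs

We use three classical results.

- **Borsuk–Ulam.** A continuous odd map from a sphere centred at $0$ in $\mathbb R^n$, for any norm, to a real vector space of dimension less than $n$ has a zero (Hatcher, 2002, Corollary 2B.7).
- **Borsuk.** A continuous odd self-map of $\mathcal S^{n-1}$ has odd degree (Hatcher, 2002, Proposition 2B.6). Hence every map homotopic to it is surjective. For $n=1$ this consequence is trivial.
- **McShane (1934).** A real Lipschitz function on a subset of $\mathbb R^n$ has a Lipschitz extension to $\mathbb R^n$.

For a vector $x$, write $w(x)=w(\operatorname{supp}x)$, and let $x_S$ be $x$ with its entries outside $S$ set to zero. For $0<b\le\infty$, let
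$$\Sigma_b=\{x\in\mathbb R^d:w(x)<b\},$$
a union of coordinate subspaces. Fix $M$ with $\mathbb P(|X_i|\le M)\ge1/2$ for all $i$.

### A.1 From tails to geometry

**Lemma A.1.** *If $R:\mathbb R^d\to\mathbb R$ is Lipschitz and vanishes on $\Sigma_b$, then $\tau(R(X))\ge b$. For a Student base and $b<\infty$, we have $\mathbb P(|R(X)|\ge t)=O(t^{-b})$.*

*Proof.* Let $S=\{i:|X_i|\ge t\}$. If $w(S)<b$, then $X$ is within distance $\sqrt d\,t$ of $X_S\in\Sigma_b$, so $|R(X)|\le Ct$ for a constant $C$. Therefore
$$\mathbb P(|R(X)|>Ct)\le\sum_{S:\,w(S)\ge b}\ \prod_{i\in S}\mathbb P(|X_i|\ge t).$$
Apply (R1) and (R2). For a Student base, each product is $O(t^{-w(S)})$. ∎

For a converse, we rescale the flow. By the Arzelà–Ascoli theorem, every sequence tending to infinity has a subsequence $t_n$ along which $f(t_nx)/t_n$ converges locally uniformly to a map $g$. We call $g$ a *limit map* of $f$. It satisfies
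$$L^{-1}\|x-x'\|\le\|g(x)-g(x')\|\le L\|x-x'\|.\tag{2}$$

**Lemma A.2.** *Let $g$ be a limit map of a flow $f$ along $t_n$.*

*(a) Suppose $\|v\|=1$ and $|\langle v,g(x)\rangle|\ge3c>0$. Then there is a function $q$ of rate $w(x)$ such that*
$$\mathbb P(|\langle v,f(X)\rangle|\ge ct_n)\ge q(t_n)\quad\text{for all large }n.$$
*For a Student base, $q(t)=\Theta(t^{-w(x)})$.*

*(b) If the spectrum of $f(X)$ has $\beta_j>a$, then $g$ maps $\{x:w(x)\le a\}$ into a linear subspace of dimension at most $j-1$.*

*Proof.* (a) Let $S=\operatorname{supp}x$, and choose $\varepsilon>0$ with $L\varepsilon\|x\|\le c$. Let $E_t$ be the event that $X_i/(tx_i)\in[1,1+\varepsilon]$ for $i\in S$ and $|X_i|\le M$ for $i\notin S$. By Assumption 2.2, (R1) and (R2), the function $q(t)=\mathbb P(E_t)$ has rate $w(S)$. For a Student base it is $\Theta(t^{-w(S)})$.

On $E_t$ we have $\|X-tx\|\le\varepsilon t\|x\|+M\sqrt d$. Hence on $E_{t_n}$, for large $n$,
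$$|\langle v,f(X)\rangle|\ge(3c-o(1))t_n-ct_n-LM\sqrt d\ge ct_n.$$

(b) By (a) and (R1), $\langle v,g(x)\rangle\ne0$ implies $\tau(\langle v,f(X)\rangle)\le w(x)$. So if $w(x)\le a$, then $g(x)$ is orthogonal to $V_{\beta_j}$, which has dimension at least $d-j+1$. ∎

### A.2 The lightest direction

**Lemma A.3.** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous and injective, and let $S,T$ partition $[n]$. For every $r>0$ and unit vector $v$, there is $z$ with $\|z\|=r$ such that $g(z_S)-g(-z_T)$ is a positive multiple of $v$.*

*Proof.* For $\|z\|=r$ and $\theta\in[0,1]$, put
$$x_\theta=(1-\theta)z_S+\theta z/2,\qquad H_\theta(z)=g(x_\theta)-g(x_\theta-z).$$
By injectivity, $H_\theta$ never vanishes. The map $H_1(z)=g(z/2)-g(-z/2)$ is odd. By Borsuk's theorem, $H_0/\|H_0\|$ is onto the unit sphere. Finally, $H_0(z)=g(z_S)-g(-z_T)$. ∎

**Proof of Theorem 3.1.** We may take $\|v\|=1$. Since $\Sigma_{\alpha_1}=\{0\}$, Lemma A.1 applied to $\langle v,f(\cdot)-f(0)\rangle$ gives the bounds involving $\alpha_1$.

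For the other bounds, assume $m_d<\infty$ and let $S,T$ partition $[d]$ with $w(S),w(T)\le m_d$. From any sequence tending to infinity, extract a subsequence $t_n$ with a limit map $g$. Lemma A.3 with $r=6L$, together with (2), gives $z$ such that
$$\langle v,g(z_S)-g(-z_T)\rangle\ge6.$$
So some $x\in\{z_S,-z_T\}$ has $|\langle v,g(x)\rangle|\ge3$ and $w(x)\le m_d$.

By Lemma A.2(a), $\mathbb P(|\langle v,f(X)\rangle|\ge t_n)\ge q(t_n)$ for large $n$, where $q$ has rate at most $m_d$. The original sequence was arbitrary, so the upper rate is at most $m_d$. For a Student base, the same argument gives $\liminf_{t\to\infty}t^{m_d}\,\mathbb P(|\langle v,f(X)\rangle|\ge t)>0$.

To attain $b\in[\alpha_1,m_d]$, apply Theorem 3.3 to $(\alpha_1,\dots,\alpha_1,b)$ with $v=e_d$. That theorem is proved independently in Section A.4. ∎

### A.3 The differencing obstruction

Fix $j$. Let $\mathbb S=\{u\in\mathbb R^j:\|u\|_1=1\}$ and $\mathbb S_s=\{u\in\mathbb S:u_i=0\text{ for }i>s\}$.

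An *$a$-splitting* of a list $(c_1,\dots,c_n)$ of nonnegative reals, with $n\le j$, is a continuous odd map $\sigma:\mathbb S\to\mathbb R^n$ such that
$$\sum_{i\ge s:\ \sigma_i(u)\ge0}c_i\le a\qquad\text{for all }1\le s\le n\text{ and }u\in\mathbb S_s.\tag{3}$$
For every splitting there is $\eta\in(0,1]$ such that, for all $s$ and all $u\in\mathbb S$,
$$\sum_{i>s}|u_i|\le\eta\quad\Longrightarrow\quad\sum_{i\ge s:\ \sigma_i(u)\ge-\eta}c_i\le a.\tag{4}$$
Indeed, otherwise take counterexamples with $\eta\to0$. Along a subsequence, $s$ and the set of summation indices are constant and $u$ converges. The limit lies in $\mathbb S_s$ and violates (3).

**Lemma A.4.** *Every multiset of $n$ nonnegative reals, $1\le n\le j$, with differencing value $K$ has an ordering that admits a $K$-splitting.*

*Proof.* We use induction on $n$. For $n=1$, take $\sigma=0$.

For $n\ge2$, let $h\ge\ell$ be the two largest entries and $H$ the rest. Some ordering of $\{h-\ell\}\cup H$ has an $a'$-splitting $\sigma'$, where $a'=K-\ell$. Scale $\sigma'$ so that its components are bounded by $1$ in absolute value. Since $-\sigma'$ is also an $a'$-splitting, we may assume that the component belonging to $h-\ell$ is nonnegative at $-e_1$. Choose $\eta$ as in (4) for $\sigma'$.

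Set $c_1=h$ and $c_2=\ell$, and let $c_3,\dots,c_n$ list $H$ in its old order. For $i\ge3$, let $\rho_i$ be the component of $\sigma'$ belonging to $c_i$, and set $\rho_2=0$. The old position of $c_i$ is at least $i-2$. So (4) gives, for all $s\ge1$,
$$\sum_{i>s}|u_i|\le\eta\quad\Longrightarrow\quad\sum_{i\ge s+2:\ \rho_i(u)\ge-\eta}c_i\le a'.\tag{5}$$
With $N=1/\eta$ and $N'=N^2(1+N)$, define the continuous odd map
$$\sigma_1(u)=-u_1,\qquad\sigma_i(u)=\rho_i(u)+Nu_{i-1}-N'u_i\quad(2\le i\le n).$$
We verify (3) with $a=\ell+a'=K$.

*Case $s=1$.* Here $u=\pm e_1$ and $\sigma_i=\rho_i$ for $i\ge3$. At $e_1$ we have $\sigma_1<0<\sigma_2$, so the sum is at most $\ell+a'$. At $-e_1$ we have $\sigma_2<0<\sigma_1$, so the sum equals
$$\ell+\Big[(h-\ell)+\sum_{i\ge3:\ \rho_i(-e_1)\ge0}c_i\Big].$$
The bracket is at most $a'$, by (3) for $\sigma'$ and our choice of sign.

*Case $s\ge2$.* For $u\in\mathbb S_s$ and $i\ge s+2$ we have $\sigma_i=\rho_i$. By (5), these indices contribute at most $a'$. Every $c_i$ with $i\ge2$ is at most $\ell$. So we are done unless $s<n$ and both
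$$\sigma_s=\rho_s+Nu_{s-1}-N'u_s\ge0\quad\text{and}\quad\sigma_{s+1}=\rho_{s+1}+Nu_s\ge0.$$
The first inequality gives $u_s\le(1+N)/N'=\eta^2$. The second gives $u_s\ge-\eta$, and also $\rho_{s+1}\ge-Nu_s\ge-\eta$.

Thus $|u_s|\le\eta$, so (5) applies with $s-1$ in place of $s$. It shows that the indices $i\ge s+1$ together contribute at most $a'$. The index $s$ adds at most $\ell$. ∎

**Lemma A.5.** *Suppose $k_j<\infty$. There is a continuous map $\xi:\{z\in\mathbb R^j:\|z\|_1=2\}\to\mathbb R^j\subseteq\mathbb R^d$ such that $w(\xi(z))\le k_j$ and $\xi(z)\ne\xi(-z)$ for all $z$.*

*Proof.* On the exponential scale, take $\xi(z)=z$.

On the logarithmic scale, relabel the first $j$ coordinates so that their exponents admit a $k_j$-splitting $\sigma$, and take $\eta$ from (4). Given $z$, let $T_i=|z_1|+\dots+|z_i|$, with $T_0=0$, and define
$$u_i=\operatorname{sign}(z_i)\big(\min\{1,T_i\}-\min\{1,T_{i-1}\}\big),\qquad y=z-u.$$
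In words, $u$ carries the first unit of the mass of $z$, and $y$ carries the second. Both are continuous odd functions of $z$ with $\ell_1$-norm one. If $s$ is the first index with $T_s\ge1$, then $u\in\mathbb S_s$ and $y_i=0$ for $i<s$.

Let $\chi$ be the continuous function that equals $0$ on $(-\infty,-\eta]$, equals $1$ on $[\eta,\infty)$, and is linear in between. Set
$$\xi_i(z)=\chi(\sigma_i(u))\,y_i.$$
The support of $\xi(z)$ lies in $\{i\ge s:\sigma_i(u)>-\eta\}$, whose weight is at most $k_j$ by (4). Since $\chi(t)+\chi(-t)=1$, we have $\xi(z)-\xi(-z)=y\ne0$. ∎

**Proof of Theorem 3.2.** Theorem 3.1 gives $\beta_1\ge\alpha_1$ and $\beta_d\le m_d$. Let $g$ be a limit map of $f$.

Suppose $\beta_j>k_j$. The map $z\mapsto g(\xi(z))-g(\xi(-z))$ is continuous and odd. It never vanishes, by Lemma A.5 and (2). By Lemma A.2(b), it takes values in a space of dimension at most $j-1$. This contradicts the Borsuk–Ulam theorem.

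Now let $f$ be odd, so that $g$ is odd, and suppose $\beta_j>m_j$. Let $S,T$ partition $[j]$ with $w(S),w(T)\le m_j$. The map $z\mapsto g(z_S)-g(-z_T)$ on the unit sphere of $\mathbb R^j$ is odd and never vanishes. Lemma A.2(b) gives the same contradiction. ∎

### A.4 Constructions and classification

**Proof of Theorem 3.3.** Let $A$ be the Vandermonde matrix $A_{ri}=i^{\,r-1}$, and write $z=Ax$. The first column of $A$ is $(1,\dots,1)$. In its first $j-1$ rows, any $j-1$ columns are linearly independent.

*Step 1: making the $j$th output light enough.* We claim that any $x,x'\in\Sigma_{b_j}$ satisfy
$$|\operatorname{supp}x\cup\operatorname{supp}x'|\le j-1.$$
Otherwise, choose $i_1<\dots<i_j$ in this union and let $S=\{r\in[j]:i_r\in\operatorname{supp}x\}$. Since $\alpha_r\le\alpha_{i_r}$, we get $w(S)\le w(x)$ and $w([j]\setminus S)\le w(x')$. Hence $m_j<b_j$, contrary to hypothesis.

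By the claim and the independence of columns,
$$\|x-x'\|\le C\,\|(Ax)_{<j}-(Ax')_{<j}\|\qquad\text{for }x,x'\in\Sigma_{b_j}.$$
So on $\Sigma_{b_j}$, the entry $z_j$ is an odd Lipschitz function of $z_{<j}$. Extend this function by McShane's theorem, and let $\psi_j$ be the odd part of the extension. If $b_j=\alpha_1$, then $\Sigma_{b_j}=\{0\}$ and we choose $\psi_j=0$. This covers $j=1$.

The function $R_j(x)=z_j-\psi_j(z_{<j})$ vanishes on $\Sigma_{b_j}$, so $\tau(R_j(X))\ge b_j$ by Lemma A.1. Moreover,
$$R_j(se_1)=s\ \text{ if }b_j=\alpha_1,\qquad R_j(se_1)=0\ \text{ if }b_j>\alpha_1.\tag{6}$$

*Step 2: adding a term with the prescribed tail.* Let $\gamma_j=(\alpha_1/b_j)^{1/\kappa}\in[0,1]$. Let $\phi_j$ be the odd function that vanishes on $[0,1]$ and satisfies
$$\phi_j(s)=s^{\gamma_j}\sin\big((j-1)\log s\big)\qquad\text{for }s\ge1.$$
Each $\phi_j$ is Lipschitz, and $\phi_1=0$. Define
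$$f_j(x)=R_j(x)+\phi_j(z_1).$$
This map is odd and has the stated form, with Lipschitz shifts $\mu_j$. Solving for $z_1,z_2,\dots$ in turn gives a Lipschitz inverse.

We have $\tau((AX)_1)\ge\alpha_1$ and $|\phi_j(s)|\le|s|^{\gamma_j}$. By (R3), $\phi_j((AX)_1)$ has tail exponent at least $b_j$. When $b_j=\infty$, this holds because $\phi_j$ is bounded. Hence $\tau(f_j(X))\ge b_j$ for every $j$.

If $v_j$ is the first nonzero entry of $v$, then (R1) and the ordering of the $b_i$ give $\tau(\langle v,f(X)\rangle)\ge b_j$.

*Step 3: the matching bound.* We may assume $b_j<\infty$. Write $\gamma=\gamma_j>0$. By (6), as $s\to\infty$,
$$\langle v,f(se_1)\rangle=s^\gamma\big(Q(\log s)+o(1)\big),$$
where
$$Q(\theta)=\sum_{i:\,b_i=\alpha_1}v_i+\sum_{i:\,b_i=b_j}v_i\sin\big((i-1)\theta\big).$$
The first sum vanishes unless $\gamma=1$.

The trigonometric polynomial $Q$ is not identically zero. If $v_i\ne0$ for some $i\ge2$ with $b_i=b_j$, it has a nonzero sine coefficient. Otherwise $j=1$ and $Q=v_1$.

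By continuity and periodicity, there are $s_0,\varepsilon,\delta>0$ such that, with $s_n=s_0e^{2\pi n}$ and $n$ large,
$$|\langle v,f(se_1)\rangle|\ge2\delta s_n^\gamma\qquad\text{for }s\in[s_n,(1+\varepsilon)s_n].$$
Suppose $X_1$ lies in this interval and $|X_i|\le M$ for $i\ge2$. Then $f(X)$ is within $LM\sqrt d$ of $f(X_1e_1)$, so $|\langle v,f(X)\rangle|\ge\delta s_n^\gamma$ for large $n$.

Given large $t$, take the least $n$ with $\delta s_n^\gamma\ge t$. Then $s_n=\Theta(t^{1/\gamma})$ and
$$\mathbb P(|\langle v,f(X)\rangle|\ge t)\ge2^{1-d}\,\mathbb P\big(X_1/s_n\in[1,1+\varepsilon]\big).$$
By (R3), the right side has rate $\alpha_1\gamma^{-\kappa}=b_j$. With Step 2, the projection has rate exactly $b_j$. Therefore $V_b=\operatorname{span}\{e_i:b_i\ge b\}$, and the spectrum is $(b_1,\dots,b_d)$.

For a Student base, the upper bounds in Steps 1 and 2 are $O(t^{-b_j})$, and the last lower bound is $\Theta(t^{-b_j})$. This gives membership in $\mathcal L^1_{b_j}$.

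*Step 4: smoothing.* Convolve each $\mu_j$ with a smooth, even, compactly supported probability density. The shifts become smooth and remain odd and Lipschitz. The flow changes by a bounded amount, which affects none of the tail conclusions. ∎

**Proof of Corollary 3.4.** On the exponential scale, $m_j=k_j=\alpha_j$. If $\alpha_j=\infty$, then $m_j=k_j=\infty$. Now consider finite exponents on the logarithmic scale.

For a multiset, let $m$ denote the least possible weight of the heavier side of a partition. Let $h\ge\ell$ be its two largest entries and $H$ the rest. The best partition that separates $h$ from $\ell$ has value $\ell+m(\{h-\ell\}\cup H)$. By induction, $m\le K$.

Suppose there are at most four entries, padded with zeros to $h\ge\ell\ge r\ge s$. A partition that keeps $h$ and $\ell$ together has value at least $h+\ell\ge\max\{h+s,\ell+r\}$. So some optimal partition separates them, and $m$ obeys the recursion for $K$. Thus $k_j=m_j$ for $j\le4$.

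For equal exponents, the recursion gives $k_j=\lceil j/2\rceil\alpha=m_j$.

Finally, a differencing step preserves $2K$ minus the sum of the entries, and does not increase the largest entry. Hence
$$2k_j\le w([j])+\alpha_j\le w([j+1])\le2m_{j+1}.$$
All four classifications now follow from Theorems 3.2 and 3.3. For $d=5$, the last entry is covered by $\beta_d\le m_d$. ∎

**Proof of Proposition 4.1.** Theorem 3.2 gives $\beta_5\le7$, and Theorem 3.1 shows that the largest $\beta_6$ is $13$.

*A flow with $\beta_5=7$.* The set $\Sigma_7$ consists of the vectors supported in $\{1,2,3\}$ and the vectors supported on at most two of the first five coordinates.

In $\mathbb R^4$, let $r_i=e_i$ for $i\le3$. Choose $r_4,\dots,r_7$ generically with last entry $1$, so that any four of $r_1,\dots,r_7$ are linearly independent. With $x^\pm=\max\{\pm x,0\}$, put
$$G(x)=x_1r_1+x_2r_2+x_3r_3+x_4^+r_4+x_4^-r_5+x_5^+r_6+x_5^-r_7.$$
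Then $\|x-x'\|\le C\|G(x)-G(x')\|$ on $\Sigma_7$, as two cases show.

- Suppose one of the points, say $x'$, is supported in $\{1,2,3\}$. The last entry of $G(x)-G(x')$ is $|x_4|+|x_5|$. The first three entries then control $x_i-x_i'$ for $i\le3$.
- Otherwise both points have at most two nonzero entries. Then $G(x)-G(x')$ is a combination of at most four of the $r_i$, and its coefficients have $\ell_1$-norm $\|x-x'\|_1$.

McShane's theorem gives a Lipschitz map $\psi:\mathbb R^4\to\mathbb R^2$ with $\psi(G(x))=(x_4,x_5)$ on $\Sigma_7$. Define
$$y=G(x)+x_6e_4,\qquad f(x)=\big(y,\ (x_4,x_5)-\psi(y)\big).$$
Here $y$ equals $(x_1,x_2,x_3,x_6)$ plus a Lipschitz function of $(x_4,x_5)$. So $f$ is a permutation followed by two additive coupling layers, and is a flow. Its last two coordinates vanish on $\Sigma_7$. By Lemma A.1, $\dim V_7\ge2$, that is, $\beta_5\ge7$.

*No flow attains both maxima.* Suppose a flow has $\beta_6=13$, and let $g$ be one of its limit maps. Since $w([5])=12$, Lemma A.2(b) shows that $g$ maps $\mathbb R^5\times\{0\}$ into a five-dimensional subspace $W$.

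Identify $W$ with $\mathbb R^5$, and apply Lemma A.3 to this restriction with $S=\{1,2,3\}$ and $T=\{4,5\}$. Both sets have weight $6$, so $g(\{x:w(x)\le6\})$ spans $W$. By Lemma A.2(b), $\beta_5\le6$. ∎
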